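\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Part}{\mathcal{A}}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}
\title{Volume Preserving Embeddings into the Grid:\\ The Sharp Logarithmic Exponent in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be an $n$-point metric space and let the dimension $d$ be fixed. An injection of $X$ into $\ZZ^d$ gives each point its own unit cube, so that every subset $S$ occupies volume $|S|$. How much must such a mapping stretch distances? Packing forces a Lipschitz constant of order $\delta=\max_{|S|\geq2}|S|^{1/d}/\diam(S)$. We prove that there is always an injection into the smallest cubic grid that can hold $X$ with Lipschitz constant $\OO_d(\delta\,(\log n)^{1+1/d})$. We also prove that the exponent $1+1/d$ is optimal for every $d$: for infinitely many $n$, a graph of bounded degree attains this bound up to a factor $\OO_d((\log\log n)^{1/d})$, even when all of $\ZZ^d$ is available. The upper bound combines discrepancy theory with Moser's flow, and the lower bound uses topological expanders.
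\end{abstract}
\end{frontmatter}

\section{Introduction}
A well-known theorem of Feige~\cite{Fei00} embeds every finite metric space into Euclidean space so that small subsets span simplices of nearly the largest possible volume; the optimal distortion was later found in~\cite{KLMN05}. For Euclidean point sets, Magen and Zouzias~\cite{MZ08} showed that such volumes survive a reduction to logarithmic dimension. Zouzias~\cite{Zou10} then asked what remains in a fixed dimension $d\geq3$. He proved that a linear mapping preserves the normalized volumes of all subsets of at most $d/2$ points within a factor $\OO(n^{2/d}\sqrt{\log n\log\log n})$. A polynomial loss is unavoidable here, already for pairs~\cite{Mat90}.

Feige needed simplex volumes for a specific purpose: they keep \emph{large} sets of points from crowding together in a low dimensional layout. We study this property directly. Give each point of an $n$-point metric space $X$ volume one. An injection $f:X\to\ZZ^d$ preserves the volume of every subset, in the sense that $\vol(f(S)+[0,1)^d)=|S|$, and we measure its cost by its Lipschitz constant $\Lip(f)$ with respect to the $\ell_\infty$ norm. A cube of side $t\geq1$ holds at most $(2t)^d$ lattice points. Hence
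\[
\Lip(f)\ \geq\ \frac{\delta_d(X)}{2},\qquad\text{where}\quad
\delta_d(X)=\max_{S\subset X,\ |S|\geq2}\frac{|S|^{1/d}}{\diam(S)} .
\]
How far can this packing bound be from the truth? Expander graphs exhibit a gap of order $\log n$ in every fixed dimension. We determine the worst gap up to a factor $(\log\log n)^{1/d}$.

\begin{theorem}\label{thm:main}
For every integer $d\geq1$ there are constants $C,c>0$ with the following properties.
\begin{enumerate}
\item[(a)] Every metric space $X$ with $n\geq2$ points has an injection $f:X\to\{1,\dots,\lceil n^{1/d}\rceil\}^d$ with
\[
\Lip(f)\ \leq\ C\,(\log n)^{1+1/d}\,\delta_d(X).
\]
\item[(b)] For infinitely many $n$ there is a connected $n$-vertex graph of maximum degree at most $C$ whose shortest-path metric $X$ satisfies
\[
\Lip(f)\ \geq\ c\,\frac{(\log n)^{1+1/d}}{(\log\log n)^{1/d}}\,\delta_d(X)
\qquad\text{for every injection } f:X\to\ZZ^d .
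\]
\end{enumerate}
\end{theorem}

The same exponent governs the $d$-dimensional volumes of convex hulls of large subsets.

\begin{corollary}\label{cor:hull}
For every $d\geq1$ there is a constant $C$ such that every metric space $X$ with $n\geq2$ points has a mapping $f:X\to\RR^d$ with $\Lip(f)\leq C(\log n)^{1+1/d}\delta_d(X)$ and
\begin{equation}\label{eq:hull}
\vol(\conv f(S))\ \geq\ |S|\qquad\text{for all } S\subset X \text{ with } |S|\geq C\log n .
\end{equation}
On the graphs of Theorem~\ref{thm:main}(b), for large $n$, every mapping with property~\eqref{eq:hull} obeys a lower bound of the order stated there.
\end{corollary}

\noindent\textbf{Remark:} Our mappings are nonlinear, they may contract some distances a great deal, and they compare the volume of $f(S)$ with the cardinality of $S$. The results therefore complement those of~\cite{Zou10} and do not imply them. We leave open the factor $(\log\log n)^{1/d}$ between (a) and (b), and the correct exponent for Euclidean inputs.

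\medskip
For graphs, the least value of $\Lip(f)$ is the maximum edge length of an optimal $d$-dimensional grid layout. Vempala~\cite{Vem98} used Feige's method to approximate it within a polylogarithmic factor, which is $\OO(\log^{3.5}n)$ in the plane. Krauthgamer and Lee~\cite{KL07} studied the complementary problem, in which the Lipschitz constant is fixed and the dimension is minimized. Our main interest is in general metrics and $d\geq2$, but two special cases should be noted. For $d=1$ the theorem compares bandwidth with local density, and part (b) rules out the ratio $\OO(\log n)$ asked about in~\cite[Open Problem~2]{Lin02}. For $X\subset\ZZ^d$ we have $\delta_d(X)\leq2$, so part (a) gives a polylogarithmic bound in Feige's problem of mapping $m^d$ lattice points onto $\{1,\dots,m\}^d$. A constant bound is impossible there when $d\geq2$~\cite{DKK18}, and random sets were treated in~\cite{Dym20}.

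The two parts of the exponent have separate origins. In the upper bound we translate clusters of $X$ at $\OO(\log n)$ scales, at a total Lipschitz cost of $\OO(\log n)$ (Section~\ref{sec:distance}). The translations can be chosen so that each scale disturbs the density of the image by only an additive constant. A background density of order $\log n$ absorbs these errors, and diluting it costs a factor $(\log n)^{1/d}$. In the lower bound, a subdivided topological expander forces a loss of $\log n$. The key point is that its image has high multiplicity at \emph{every} point of a fairly large cube (Section~\ref{sec:volume}). We can therefore trap a smaller copy inside that cube and repeat, piling up about $\log n/\log\log n$ copies over a single point.

\section{Preliminaries and Technical Lemmas}\label{sec:prelim}
Throughout, $C$ and $c$ are positive constants that depend only on $d$ and may change from line to line. Logarithms are natural, $\|\cdot\|$ is the $\ell_\infty$ norm, and cubes are axis-parallel. We write $B(x,r)$ for a closed ball and $S^{+r}$ for the closed $r$-neighborhood of a set $S$. For a function $w$ we put $w(S)=\sum_{x\in S}w(x)$.

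We begin with a multiple-choice form of the Beck--Fiala theorem~\cite{BF81}, proved by their argument.

\begin{lemma}\label{lem:BF}
Let $v_1,\dots,v_k$ be random vectors with values in the unit ball of real $\ell_1$. One can select a value $\hat v_i$ of each $v_i$ so that $\|\sum_i(\hat v_i-\EE v_i)\|_\infty\leq3$.
\end{lemma}
\begin{proof}
Approximate each $\EE v_i$ within $1/k$ in $\ell_1$ by a finite convex combination $\sum_a t_{ia}v_{ia}$ of values of $v_i$. We round the coefficients. Let $F$ be the set of pairs $(i,a)$ with $0<t_{ia}<1$, and call a coordinate $q$ heavy if $\sum_{(i,a)\in F}|v_{ia}(q)|>2$. If $F\neq\emptyset$, fewer than $|F|/2$ coordinates are heavy, and at most $|F|/2$ indices $i$ occur in $F$. So we can move the coefficients in $F$ along a line, keeping fixed all sums $\sum_a t_{ia}$ and all heavy coordinates of $\sum_{i,a}t_{ia}v_{ia}$, until one coefficient reaches $0$ or $1$. Repeat until $F$ is empty. A coordinate does not change while it is heavy, and it changes by at most $2$ afterwards.
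\end{proof}

Next we transfer this statement to functions. Let $J\geq1$ be an integer, let $\TT=(\RR/2^J\ZZ)^d$, and fix
\[
p=2d+4 .
\]
For a smooth function $h$ on $\TT$ and $0\leq j\leq J$ define
\[
\|h\|_{(j)}=\max_{|\beta|\leq2}2^{j|\beta|}\|\partial^\beta h\|_{L^\infty},
\qquad
N_j(h)=2^{-jd}\sum_{|\beta|\leq p}2^{j|\beta|}\|\partial^\beta h\|_{L^1}.
\]
For a vector field we take the maximum over its components. The constants in the next lemma depend neither on $J$ nor on $k$.

\begin{lemma}\label{lem:round}
Every smooth vector field $W$ on $\TT$ satisfies $\|W\|_{(j)}\leq CN_j(W)$. Moreover, if $W_1,\dots,W_k$ are random smooth vector fields with $N_j(W_i)\leq1$, then one can select a value $\widehat W_i$ of each so that $\|\sum_i(\widehat W_i-\EE W_i)\|_{(j)}\leq C$.
\end{lemma}
\begin{proof}
After rescaling, we may assume that $j=0$ and that the torus has integer side $L$. Fix a smooth function $\chi$, supported in $(-1,2)^d$, that equals $1$ near $[0,1]^d$. For $a\in\{0,\dots,L-1\}^d$ and $\nu\in\ZZ^d$ put
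\[
c_{a,\nu}(W)=3^{-d}\int_{[-1,2]^d}\chi(y)\,W(a+y)\,e^{-2\pi i\nu\cdot y/3}\,dy .
\]
Integrating by parts $p$ times in a direction where $|\nu_i|$ is largest gives
$\sum_a\|c_{a,\nu}(W)\|\leq C(1+\|\nu\|)^{-p}N_0(W)$.
Let $\Lambda W$ list the real and imaginary parts of the components of all the vectors $(1+\|\nu\|)^{d+3}c_{a,\nu}(W)$. Since $\sum_\nu(1+\|\nu\|)^{-d-1}$ converges,
\[
\|\Lambda W\|_{\ell_1}\leq CN_0(W)
\qquad\text{and}\qquad
\|W\|_{(0)}\leq C\|\Lambda W\|_{\ell_\infty}.
\]
For the second inequality, differentiate the series $W(a+y)=\sum_\nu c_{a,\nu}(W)e^{2\pi i\nu\cdot y/3}$ on $[0,1]^d$ at most twice. The first claim follows at once, and the second follows by applying Lemma~\ref{lem:BF} to the vectors $\Lambda W_i/C$.
\end{proof}

The errors left by Lemma~\ref{lem:round} will be removed by Moser's flow~\cite{Mos65}. As in Rivi\`ere and Ye~\cite{RY96}, we correct one scale at a time.

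\begin{lemma}\label{lem:moser}
Let $\rho>0$ and $0\leq j_1\leq\dots\leq j_k\leq J$. Let $V_1,\dots,V_k$ be smooth vector fields on $\TT$ with $\sum_i\|V_i\|_{(j_i)}\leq\rho/(2d)$. Then some $e^2$-Lipschitz mapping $\Psi:\TT\to\TT$ pushes the density $\rho+\sum_i2^{j_i}\dv V_i$ forward to the constant density $\rho$.
\end{lemma}
\begin{proof}
Write $\eta_i=\|V_i\|_{(j_i)}/\rho$. For a fixed $i$ and $0\leq t\leq1$ let
\[
Q_t=\rho+(1-t)2^{j_i}\dv V_i+\sum_{l>i}2^{j_l}\dv V_l,
\qquad v_t=2^{j_i}V_i/Q_t .
\]
By assumption $Q_t\geq\rho/2$, and the first spatial derivatives of $Q_t$ are at most $2^{-j_i}\rho/2$ in absolute value. So those of each component of $v_t$ are at most $4\eta_i$, and $v_t$ is $4d\eta_i$-Lipschitz. Since $\partial_tQ_t+\dv(Q_tv_t)=0$, the time-one flow of $v_t$ pushes $Q_0$ to $Q_1$. By Gr\"onwall's inequality this flow is $\exp(4d\eta_i)$-Lipschitz. Apply these flows in the order $i=1,\dots,k$.
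\end{proof}

For the lower bound we need complexes of bounded degree with Gromov's topological overlap property~\cite{Gro10}. A \emph{facet} of a pure $d$-dimensional simplicial complex is a closed $d$-dimensional face.

\begin{theorem}[Evra and Kaufman~\cite{EK16}; see also~\cite{DKW18,KKL16}]\label{thm:EK}
For every $d\geq1$ there are constants $D,\gamma>0$ and finite pure $d$-dimensional simplicial complexes $K$, with arbitrarily large numbers $M$ of facets, such that:
\begin{enumerate}
\item[(i)] every vertex belongs to at most $D$ facets;
\item[(ii)] the $1$-skeleton is connected and has diameter at most $D\log M$;
\item[(iii)] for every continuous mapping of $K$ to $\RR^d$, some point lies in the images of at least $\gamma M$ facets.
\end{enumerate}
\end{theorem}
These complexes are skeleta of Ramanujan complexes, and (ii) holds because their $1$-skeleta are expander graphs. From now on $K$ denotes such a complex.

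For an integer $\ell\geq d+2$, realize $K$ as the set of nonnegative real vectors, indexed by its vertices, whose support is a face and whose coordinates sum to $\ell$. The \emph{subdivision} $K_\ell$ is the graph on the integer vectors in this set. Two of them are adjacent if they lie in a common facet and one is obtained from the other by moving one unit between two coordinates. This graph is connected, its degrees are at most $C$, and its diameter is at most $C\ell\log M$. It has at most $M(\ell+1)^d$ vertices, each lying in at most $D$ facets.

\begin{lemma}\label{lem:growth}
Let $h=\lfloor\ell/(d+2)\rfloor$ and let $z$ be a vertex of $K_\ell$.
\begin{enumerate}
\item[(i)] The ball $B(z,h)$ meets at most $D$ facets.
\item[(ii)] If $0\leq r\leq h$, then $|B(z,r)|\geq(r/d)^d$.
\item[(iii)] If $r\geq1$, then $|B(z,r)|\leq Cr^d\min\{C^{r/\ell},\,M/(\log M)^d\}$.
\end{enumerate}
\end{lemma}
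\begin{proof}
Let $v(z)$ be a vertex of $K$ at which $z$ is largest. That coordinate is at least $\ell/(d+1)>h$, so it is positive throughout $B(z,h)$. This proves (i). For (ii), choose a facet containing $z$ and move up to $\lfloor r/d\rfloor$ units from $v(z)$ to each of its other $d$ vertices.

If $\dist(z,z')\leq h$, then $v(z)$ and $v(z')$ are both in the support of $z'$, so they are equal or adjacent in $K$. Thus $B(z,r)$ meets at most $D(1+dD)^{\lceil r/h\rceil}$ facets, and it has at most $(2r+1)^d$ vertices in each. This gives the first bound in (iii). That bound is at most $Cr^d\sqrt M$ when $r\leq c\ell\log M$. For larger $r$, use $|B(z,r)|\leq M(\ell+1)^d$.
\end{proof}

\section{Distance Expansion}\label{sec:distance}
In this section we construct a large family of mappings with small Lipschitz constant. Suppose that for $1\leq j\leq J$ we have a partition $\Part_j$ of $X$ into \emph{clusters} and a function $b_j:X\to[0,1]$. Let $\Part_j(x)$ be the cluster containing $x$. Any choice of vectors $\xi_{j,A}\in[-1,1]^d$, for $A\in\Part_j$, defines a mapping
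\begin{equation}\label{eq:F}
F(x)=\sum_{j=1}^J2^j\,b_j(x)\,\xi_{j,\Part_j(x)} .
\end{equation}
The function $b_j$ damps the motion near the boundaries of the clusters. We must make sure that few points are damped at many consecutive scales. To keep track of this, put $b_0\equiv1$ and define the weights
\begin{equation}\label{eq:w}
w_j(x)=2^{p(j-i)},\qquad\text{where $i<j$ is the largest index with } b_i(x)=1 .
\end{equation}
We use region growing~\cite{LR99}, with boundary widths governed by local volume ratios as in~\cite{FRT04,KLMN05,ABN11}. Growing the regions with respect to $w_j$ gives control of the weight of every single cluster.

\begin{lemma}\label{lem:partition}
Let $X$ be an $n$-point metric space and let $0<\varepsilon\leq2^{-p-2}$. One can choose $\Part_j$ and $b_j$, for $1\leq j\leq J$, so that:
\begin{enumerate}
\item[(i)] every $A\in\Part_j$ satisfies $w_j(A)\leq2^{p+1}|B(x,9\cdot2^j)|$ for some $x\in X$;
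\item[(ii)] $w_j(\{b_j<1\})\leq2^{p+2}\varepsilon n$;
\item[(iii)] every mapping of the form~\eqref{eq:F} has $\Lip(F)\leq C\varepsilon^{-1}(J+\log n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We treat $j=1,2,\dots,J$ in turn and maintain the inequality
\begin{equation}\label{eq:inv}
w_j(S)\leq2^{p+1}\,|S^{+6\cdot2^j}|\qquad\text{for all } S\subset X .
\end{equation}
It holds for $j=1$ because $w_1\equiv2^p$. Assume it for $j$, and write $r=2^j$ and $w=w_j$.

Start with $R_1=X$. While $R_i\neq\emptyset$, choose $x_i\in R_i$ maximizing $|B(x_i,r)|$, where the ball is taken in all of $X$. Put
\[
v(t)=w(B(x_i,r))+w(R_i\cap B(x_i,t)),
\qquad
\Gamma_i=\frac{2\,w(B(x_i,3r))}{w(B(x_i,r))}.
\]
Then $v(3r)\leq\Gamma_i\,v(2r)$. Divide $[2r,3r]$ into $\lceil\log\Gamma_i/\log(1+\varepsilon)\rceil$ equal intervals. On one of them, say $[t_i-\theta_i,t_i+\theta_i]$, the function $v$ grows by a factor of at most $1+\varepsilon$. Set $A_i=R_i\cap B(x_i,t_i)$ and $R_{i+1}=R_i\setminus A_i$. The sets $A_i$ form $\Part_j$. For $x\in A_l$ define
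\[
b_j(x)=\min\Big\{1,\ \min_{i\leq l}\frac{|\dist(x,x_i)-t_i|}{\theta_i}\Big\}.
\]

The set $\{b_j<1\}$ is the union of the shells $\{x\in R_i:|\dist(x,x_i)-t_i|<\theta_i\}$. The $i$th shell has weight at most $\varepsilon(w(B(x_i,r))+w(A_i))$. If it meets $S$, then $B(x_i,r)$ and $A_i$ lie in $S^{+6r}$. The clusters are disjoint, and so are the balls $B(x_i,r)$, since their centers are more than $2r$ apart. Therefore
\begin{equation}\label{eq:shell}
w(S\cap\{b_j<1\})\leq2\varepsilon\,w(S^{+6r})\leq2^{p+2}\varepsilon\,|S^{+12r}| .
\end{equation}
Now $w_{j+1}$ equals $2^p$ where $b_j=1$ and equals $2^pw$ elsewhere. So~\eqref{eq:shell} gives $w_{j+1}(S)\leq2^p|S|+2^p|S^{+12r}|$, which proves~\eqref{eq:inv} for $j+1$. Claim (i) follows from~\eqref{eq:inv} and $A_i\subset B(x_i,3r)$. Claim (ii) is~\eqref{eq:shell} with $S=X$.

For (iii), let $x\in A_l$ and $y\in A_{l'}$, and suppose first that $\dist(x,y)\leq r$. Consider an index $i\leq\min\{l,l'\}$. If $\dist(x,x_i)>4r$, the $i$th term affects neither $b_j(x)$ nor $b_j(y)$. Otherwise $B(x_i,9r)\subset B(x,16r)$. Also $|B(x_i,r)|\geq|B(x,r)|$, because $x\in R_i$. Using~\eqref{eq:inv} and $w\geq1$ we get $\Gamma_i\leq2^{p+2}|B(x,16r)|/|B(x,r)|$, and so
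\[
\frac r{\theta_i}\ \leq\ \alpha_j(x):=\frac C\varepsilon\Big(1+\log\frac{|B(x,2^{j+4})|}{|B(x,2^j)|}\Big).
\]
If $l=l'$, it follows that $r|b_j(x)-b_j(y)|\leq\alpha_j(x)\dist(x,y)$. If $l\neq l'$, take $i=\min\{l,l'\}$. Exactly one of the two points lies in $B(x_i,t_i)$, so $r(b_j(x)+b_j(y))\leq\alpha_j(x)\dist(x,y)$. In both cases the $j$th summands of $F(x)$ and $F(y)$ differ by at most $\alpha_j(x)\dist(x,y)$. The same holds when $\dist(x,y)>r$, since both summands have norm at most $r$. Finally, the logarithms telescope, and $\sum_j\alpha_j(x)\leq C\varepsilon^{-1}(J+4\log n)$.
\end{proof}

\section{Volume Concentration}\label{sec:volume}
Theorem~\ref{thm:EK} produces one point of high multiplicity. A single point is of no use for piling up several complexes, because the others could avoid it. We now show that a Lipschitz mapping that does not crowd too many vertices together has a whole cube of such points. The \emph{load} of a mapping into $\RR^d$ is the largest number of vertices that it sends into one closed unit cube.

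\begin{lemma}\label{lem:cube}
There are constants $M_0,\kappa,c>0$, depending only on $d$, for which the following holds. Let $K$ be as in Theorem~\ref{thm:EK}, with $M\geq M_0$ facets. Let $g:K_\ell\to\RR^d$ be $1$-Lipschitz with load at most $\lambda$, where $M\leq\lambda\leq\kappa\ell M$. Then there is a cube $Q$ of side at least $c\ell M/\lambda$ such that
\[
|\{z\in K_\ell:\|g(z)-y\|\leq d\}|\ \geq\ cM\qquad\text{for every } y\in Q .
\]
\end{lemma}
\begin{proof}
Put $s=\kappa\ell M/\lambda$, so that $1\leq s\leq\kappa\ell$. Let $h$ be as in Lemma~\ref{lem:growth}, and take $\kappa$ small enough that $h\geq6s$. The constants $C$ in this proof do not depend on $\kappa$ or on the constant $\eta$ introduced below.

\emph{Step 1: components of preimages are small.}
For $v\in s\ZZ^d$ let $Y_v$ be the subgraph induced on $\{z:\|g(z)-v\|\leq s+d\}$. We claim that
\begin{equation}\label{eq:comp}
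\text{each connected component $W$ of $Y_v$ meets at most $C(1+\kappa M)$ facets.}
\end{equation}
Let $z_1,\dots,z_k$ be a maximal subset of $W$ with pairwise distances in $K_\ell$ greater than $h$. By Lemma~\ref{lem:growth}(i), $W$ meets at most $Dk$ facets. Suppose that $k\geq2$. As $W$ is connected, it has a vertex at distance exactly $t$ from $z_i$ for every $i$ and every integer $0\leq t\leq h$. Pick one for each $i$ and each multiple $t$ of $3\lceil s\rceil$ in $[0,h/3]$. This gives at least $kh/(18s)$ vertices at pairwise distances greater than $2s$. The balls of radius $s$ around them are disjoint, have at least $(s/d)^d$ vertices each, and are mapped within distance $2s+d$ of $v$. The load bound gives $(kh/s)\,s^d\leq C\lambda s^d$. Hence $k\leq C\lambda s/\ell=C\kappa M$, which proves~\eqref{eq:comp}.

\emph{Step 2: a continuous extension.}
For a point $x$ of $K$ let $Z(x)=\{z\in K_\ell:\|x-z\|<1\}$. This is the nonempty set of vectors obtained by rounding the coordinates of $x$ up or down while preserving their sum. Its members lie in every facet that contains $x$, and any two of them are joined inside $Z(x)$ by a path of at most $d$ edges. Let $G(x)$ be the average of the points $g(z)$, $z\in Z(x)$, with weights proportional to $1-\|x-z\|$. Then $G$ is continuous, and
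\begin{equation}\label{eq:ext}
\|G(x)-g(z)\|\leq d\qquad\text{for all } z\in Z(x).
\end{equation}
Triangulate $\RR^d$ with vertex set $s\ZZ^d$ by cutting each grid cube into $d!$ simplices in the standard way. Each simplex has diameter $s$ and contains a cube of side $s/(2d+2)$ in its interior. Let $\eta>0$ be a small constant. It suffices to find a $d$-simplex every interior point of which lies in $G(\sigma)$ for at least $\eta M$ facets $\sigma$. Indeed, by~\eqref{eq:ext}, at least $\eta M/D$ vertices are mapped within distance $d$ of any such point.

So assume that every $d$-simplex $\tau$ has an interior point $p_\tau$ lying in the images of fewer than $\eta M$ facets. We will construct a mapping that violates Theorem~\ref{thm:EK}(iii).

\emph{Step 3: emptying the simplices.}
By compactness, a sufficiently small homothetic copy of $\tau$ about $p_\tau$ meets $G(\sigma)$ only if $p_\tau\in G(\sigma)$. Expand this copy onto $\tau$, and project the rest of $\tau$ radially from $p_\tau$ onto $\partial\tau$. These mappings fix the boundaries, so they combine into a continuous mapping $R:\RR^d\to\RR^d$ with $R(\tau)\subset\tau$ for all $\tau$. Put $H=R\circ G$. Then
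\begin{equation}\label{eq:empty}
\text{the interior of each $\tau$ meets $H(\sigma)$ for fewer than $\eta M$ facets $\sigma$.}
\end{equation}

\emph{Step 4: separating the components.}
The mapping $H$ may still have high multiplicity on the $(d-1)$-skeleton. We remove it by the classical device of placing a nerve in general position. Let $\beta_v:\RR^d\to[0,1]$ be the barycentric coordinate of the vertex $v\in s\ZZ^d$. If $\beta_v(H(x))>0$, then $v$ is a vertex of a simplex containing $G(x)$. By~\eqref{eq:ext}, the connected set $Z(x)$ then lies in a single component $W_v(x)$ of $Y_v$. This component is locally constant on the open set $\{\beta_v\circ H>0\}$, because $z\in Z(x)$ is an open condition on $x$.

A \emph{label} is a pair $(v,W)$ where $W$ is a component of $Y_v$. There are finitely many labels. For each one choose a point $q_{v,W}$ with $\|q_{v,W}-v\|\leq s$. We require that for any $d+1$ pairwise disjoint nonempty sets of at most $d$ labels each, the convex hulls of the corresponding points have no common point. Almost every choice has this property. Indeed, if the $d+1$ sets are translated independently, the translations for which their affine hulls share a point form an affine subspace of $\RR^{d(d+1)}$ of dimension at most $d+(d+1)(d-1)<d(d+1)$. Define
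\[
G'(x)=\sum_{v:\ \beta_v(H(x))>0}\beta_v(H(x))\,q_{v,W_v(x)} .
\]
This mapping is continuous, and $\|G'(x)-H(x)\|\leq s$.

Fix $y\in\RR^d$ and consider the points $x$ with $G'(x)=y$. If $H(x)$ is interior to a $d$-simplex, that simplex is one of at most $C$ within distance $s$ of $y$. By~\eqref{eq:empty}, at most $C\eta M$ facets contain such a point $x$.

For every other $x$, the sum defining $G'(x)$ uses a set $L(x)$ of at most $d$ labels, and $y$ is in the convex hull of their points. A maximal pairwise disjoint family of these sets $L(x)$ therefore has at most $d$ members. Its union has at most $d^2$ labels and meets every $L(x)$. A facet containing $x$ contains $Z(x)$, so it meets the component of every label in $L(x)$. By~\eqref{eq:comp}, at most $d^2\cdot C(1+\kappa M)$ facets contain a point $x$ of this second kind.

Altogether, $y$ lies in $G'(\sigma)$ for at most $C(1+\kappa M+\eta M)$ facets $\sigma$. This is less than $\gamma M$ if $\kappa$ and $\eta$ are small and $M_0$ is large. Since $y$ was arbitrary, we have contradicted Theorem~\ref{thm:EK}(iii).
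\end{proof}

\section{Proof of Main Theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Rescale the metric so that $\delta_d(X)=1$. Then
\begin{equation}\label{eq:pack}
|S|\leq\diam(S)^d\qquad\text{whenever } |S|\geq2 .
\end{equation}
In particular, distinct points are at distance greater than $1$. Let $m=\lceil n^{1/d}\rceil$. Add $m^d-n$ new points, each at distance $\max\{m,\diam X\}$ from all the others. This preserves~\eqref{eq:pack} and multiplies $n$ by at most $2^d$, so we may assume that $n=m^d$.

We will fix a small constant $\varepsilon$ and a large constant $C_0\geq2$ below. Let $J$ be the largest integer for which
\[
\rho:=n2^{-Jd}\geq C_0\log n .
\]
Thus $\rho<2^dC_0\log n$ and $J\leq2\log n$. If $J<1$, then $m\leq\rho^{1/d}$, and any bijection onto the grid will do. Assume that $J\geq1$, and take $\Part_j$ and $b_j$ from Lemma~\ref{lem:partition}. We shall choose the vectors in~\eqref{eq:F} so that the image of $X$ in $\TT$ is almost uniform.

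\emph{Smoothed densities.}
Let $\phi$ be the convolution of the indicator function of $[-\frac12,\frac12]^d$ with a smooth probability density supported in that cube. Let $\xi,\xi_0,\xi_1,\dots$ be independent random vectors with density $\phi$. Each lies in $[-1,1]^d$ and is uniformly distributed modulo $\ZZ^d$. For $1\leq j\leq J+1$ let $\phi_{j,x}$ be the density on $\TT$ of $\sum_{i=0}^{j-1}2^ib_i(x)\xi_i$. If $i<j$ and $b_i(x)=1$, then $\phi_{j,x}$ is an average of translates of the density of $2^i\xi$. Hence $\|\partial^\beta\phi_{j,x}\|_{L^1}\leq C2^{-i|\beta|}$ for $|\beta|\leq p$, and~\eqref{eq:w} gives
\begin{equation}\label{eq:smooth}
N_j(\phi_{j,x})\leq C2^{-jd}w_j(x)\qquad(1\leq j\leq J).
\end{equation}
For a smooth function $h$ on $\TT$ and $u\in[-1,1]^d$, define the vector field
$\mathcal W_{j,u}h(y)=-u\int_0^1h(y-t2^ju)\,dt$. It satisfies
\begin{equation}\label{eq:div}
h(\cdot-2^ju)-h=2^j\dv\mathcal W_{j,u}h,
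\qquad N_j(\mathcal W_{j,u}h)\leq N_j(h).
\end{equation}

\emph{Choosing the translations.}
We choose the vectors $\xi_{j,A}$ in the order $j=J,J-1,\dots,1$. Put
\[
F_j(x)=\sum_{i=j}^J2^ib_i(x)\,\xi_{i,\Part_i(x)},
\qquad
P_j=\sum_{x\in X}\phi_{j,x}(\cdot-F_j(x)),
\]
with $F_{J+1}=0$. So $P_j$ is the expected density of the image when the scales $j,\dots,J$ are fixed and the finer ones are still random.

Suppose that $F_{j+1}$ has been chosen, and let $h_x=\phi_{j,x}(\cdot-F_{j+1}(x))$. For $A\in\Part_j$ and $u\in[-1,1]^d$ set
\[
W_{A,u}=\sum_{x\in A}\mathcal W_{j,\,b_j(x)u}\,h_x .
\]
By~\eqref{eq:smooth}, \eqref{eq:div}, Lemma~\ref{lem:partition}(i) and~\eqref{eq:pack}, we have $N_j(W_{A,u})\leq C2^{-jd}w_j(A)\leq C$. Moreover,
\[
P_j=\sum_xh_x\big(\cdot-2^jb_j(x)\xi_{j,\Part_j(x)}\big),
\qquad
P_{j+1}=\sum_x\EE\,h_x\big(\cdot-2^jb_j(x)\xi\big).
\]
Subtracting and using~\eqref{eq:div}, we obtain
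\[
P_j-P_{j+1}=2^j\dv V_j,
\qquad\text{where}\quad
V_j=\sum_{A\in\Part_j}\big(W_{A,\xi_{j,A}}-\EE W_{A,\xi}\big).
\]
By Lemma~\ref{lem:round} we can choose the vectors $\xi_{j,A}$ so that $\|V_j\|_{(j)}\leq C_1$.

It remains to compare $P_{J+1}=\sum_x\phi_{J+1,x}$ with $\rho$. The vector $2^J\xi$ is uniform on $\TT$. Hence $\phi_{J+1,x}=2^{-Jd}$ if $b_J(x)=1$, and $\EE\,\phi_{J+1,x}(\cdot-2^J\xi)=2^{-Jd}$ for every $x$. By~\eqref{eq:div},
\[
P_{J+1}-\rho=2^J\dv V_*,
\qquad\text{where}\quad
V_*=-\sum_{x:\ b_J(x)<1}\EE\,\mathcal W_{J,\xi}\,\phi_{J+1,x}.
\]
We have $N_J(\phi_{J+1,x})\leq N_J(\phi_{J,x})$, since averaging translates does not increase $N_J$. So Lemma~\ref{lem:round}, inequality~\eqref{eq:smooth} and Lemma~\ref{lem:partition}(ii) give
\[
\|V_*\|_{(J)}\leq C2^{-Jd}\,w_J(\{b_J<1\})\leq C_2\varepsilon\rho .
\]
The constants $C_1$ and $C_2$ do not depend on $\varepsilon$ or $C_0$. Fix $\varepsilon=\min\{2^{-p-2},1/(4dC_2)\}$ and $C_0=\max\{2,8dC_1\}$. Then
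\[
P_1=\rho+\sum_{j=1}^J2^j\dv V_j+2^J\dv V_*,
\qquad
\sum_{j=1}^J\|V_j\|_{(j)}+\|V_*\|_{(J)}\leq C_1J+C_2\varepsilon\rho\leq\frac\rho{2d}.
\]
Lemma~\ref{lem:moser} provides an $e^2$-Lipschitz mapping $\Psi$ that pushes $P_1$ to $\rho$.

\emph{Rounding to the grid.}
We finish with a matching argument, as in~\cite{McM98,Dym20}. Let $\mu_x$ be the image under $\Psi$ of the probability measure with density $\phi_{1,x}(\cdot-F_1(x))$. It is supported within distance $e^2$ of $\Psi(F_1(x))$, and $\sum_x\mu_x$ has constant density $\rho$. Cut $\TT$ into $m^d$ half-open cubes of side $2^J/m=\rho^{-1/d}\leq1$. The matrix $(\mu_x(Q))_{x,Q}$ is doubly stochastic. By Hall's theorem there is a bijection $x\mapsto Q_x$ with $\mu_x(Q_x)>0$ for all $x$.

Index the cubes by $(\ZZ/m\ZZ)^d$. By Lemma~\ref{lem:partition}(iii), $\Lip(F_1)\leq C\log n$. For $x\neq y$, the indices of $Q_x$ and $Q_y$ are therefore at distance at most
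\[
\rho^{1/d}\big(e^2\Lip(F_1)\dist(x,y)+2e^2+2\big)\ \leq\ C(\log n)^{1+1/d}\dist(x,y),
\]
where we used $\dist(x,y)>1$. Finally, listing the residues in the order $0,1,-1,2,-2,\dots$ gives a $2$-Lipschitz bijection from $\ZZ/m\ZZ$ onto $\{1,\dots,m\}$. Apply it in every coordinate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Nesting obstructions of different scales is familiar from bandwidth lower bounds for trees; see~\cite{CS89}. Here we nest the cubes of Lemma~\ref{lem:cube}.

\emph{The graph.}
Fix once and for all a complex $K'$ from Theorem~\ref{thm:EK} with at least $M_0$ facets. Let $K$ be another one, with a sufficiently large number $M$ of facets. Put
\[
u=\lceil\log M\rceil,\qquad
T=\Big\lfloor\frac{\log M}{\log u}\Big\rfloor,\qquad
\ell_i=u^{5i}\quad(1\leq i\leq T+1).
\]
The \emph{base} is the subdivision $\mathcal B=K'_{M\ell_{T+1}}$. For $i=1,\dots,T$, let $E_i$ be a maximal subset of $\mathcal B\setminus(E_1\cup\dots\cup E_{i-1})$ with pairwise distances greater than $u^3\ell_i$. A ball of radius $T$ in $\mathcal B$ has more than $T$ vertices, and at most one of them is in each $E_i$. It follows that every vertex of $\mathcal B$ is within distance $T+u^3\ell_i\leq2u^3\ell_i$ of $E_i$.

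For each $i\leq T$, attach to each vertex of $E_i$ its own copy of $K_{\ell_i}$ by a single edge. We call these the copies of level $i$. The resulting graph $X$ is connected and has bounded degree. The base and the copies are isometric subspaces of it. Its number of vertices satisfies $M\leq n\leq M^C$, so $u\geq c\log n$ and $T\geq c\log n/\log\log n$.

\emph{The packing bound.}
We claim that
\begin{equation}\label{eq:delta}
\delta_d(X)^d\leq CM/u^d .
\end{equation}
Let $S\subset X$ have diameter $r\geq1$. Since $K'$ is fixed, Lemma~\ref{lem:growth}(iii) gives $|S\cap\mathcal B|\leq Cr^d$. The copies that meet $S$ are attached at vertices within distance $r$ of each other.

If $u^3\ell_i\leq r$, consider the disjoint balls of radius $u^3\ell_i/2$ in $\mathcal B$ around the vertices of $E_i$. By Lemma~\ref{lem:growth}(ii) and (iii), at most $C(r/(u^3\ell_i))^d$ copies of level $i$ meet $S$. Each has at most $M(2\ell_i)^d$ vertices. These levels together contribute at most $CTMr^d/u^{3d}\leq CMr^d/u^d$ points to $S$.

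If $u^3\ell_i>r$, at most one copy of level $i$ meets $S$. By Lemma~\ref{lem:growth}(iii), the smallest such $i$ contributes at most $CMr^d/u^d$ points. Every larger $i$ has $\ell_i>r$ and contributes at most $Cr^d$ points. Since $T\leq M/u^d$, this proves~\eqref{eq:delta}.

\emph{Piling up the copies.}
Next we claim that
\begin{equation}\label{eq:load}
\text{every $1$-Lipschitz mapping $g:X\to\RR^d$ has load at least $cMT$.}
\end{equation}
As $T\leq u$, we may assume that the load is at most $\lambda=Mu$. For large $M$, Lemma~\ref{lem:cube} then applies to the base and to every copy. For a copy of level $i$ it gives a cube of side at least $c\ell_i/u$. For the base it gives a cube $Q_{T+1}$ of side at least $c\ell_{T+1}/u$, every point of which is within distance $d$ of $g(\mathcal B)$.

Let $1\leq i\leq T$, and suppose that we have a cube $Q_{i+1}\subset Q_{T+1}$ of side at least $c\ell_{i+1}/u$, with center $y$. Some vertex of $\mathcal B$ is mapped within distance $d$ of $y$. So some $a\in E_i$ has $\|g(a)-y\|\leq d+2u^3\ell_i$. Let $Q_i$ be the cube that Lemma~\ref{lem:cube} gives for the copy attached at $a$. This copy has diameter at most $Cu\ell_i$, and every point of $Q_i$ is within distance $d$ of its image. Hence all of $Q_i$ lies within distance $Cu^3\ell_i=C\ell_{i+1}/u^2$ of $y$. For large $M$ this implies $Q_i\subset Q_{i+1}$.

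We obtain nested cubes $Q_1\subset\dots\subset Q_T$ that belong to $T$ different copies. Fix a point of $Q_1$. Each of these copies has at least $cM$ vertices mapped within distance $d$ of that point. A cube of side $2d$ is a union of $(2d)^d$ unit cubes, so~\eqref{eq:load} follows.

Now let $f:X\to\ZZ^d$ be injective, and let $L=\Lip(f)\geq1$. The mapping $f/L$ is $1$-Lipschitz and has load at most $(2L)^d$. By~\eqref{eq:load} and~\eqref{eq:delta},
\begin{equation}\label{eq:final}
L\ \geq\ c(MT)^{1/d}\ \geq\ c\,u\,T^{1/d}\,\delta_d(X)\ \geq\ c\,\frac{(\log n)^{1+1/d}}{(\log\log n)^{1/d}}\,\delta_d(X).
\end{equation}
This proves part (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hull}]
Take $f_0$ from Theorem~\ref{thm:main}(a). Choose the points $f(x)\in f_0(x)+[0,1)^d$ uniformly and independently. Then $\Lip(f)\leq2\Lip(f_0)$, and the image is in general position almost surely. For a set $I\subset X$ of $d+1$ points, let $\Sigma_I$ be the image of $\conv f(I)$ under the homothety of ratio $-d$ about its centroid. Given $f|_I$, the number of points $x\notin I$ with $f(x)\in\Sigma_I$ is a sum of independent indicators with mean at most $\vol(\Sigma_I)$. By the Chernoff bound, it exceeds $6\vol(\Sigma_I)+(d+2)\log_2n$ with probability at most $n^{-d-2}$. Fix an outcome in which this happens for no $I$.

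Given $S$ with $|S|\geq d+1$, choose $I\subset S$ so that $\conv f(I)$ has maximum volume. With respect to this simplex, all barycentric coordinates of the points of $f(S)$ are at most $1$, which means that $f(S)\subset\Sigma_I$. Therefore
\[
|S|\leq d+1+(d+2)\log_2n+6d^d\vol(\conv f(S)).
\]
For $|S|\geq C\log n$ this gives $\vol(\conv f(S))\geq|S|/(12d^d)$. So the mapping $12d\cdot f$ satisfies~\eqref{eq:hull}.

Conversely, let $f$ satisfy~\eqref{eq:hull} on one of the graphs constructed above, and let $L=\Lip(f)$. By~\eqref{eq:load}, $f$ sends some set of at least $cMT$ vertices into a cube of side $L$. For large $M$ this set has more than $C\log n$ points. Hence $L^d\geq cMT$, and~\eqref{eq:final} holds again.
\end{proof}

\end{document}
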